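# Nonparametric Efficiency Analysis with Outliers: Exact Recovery of FDH and DEA Scores

Claude

*Autonomous unpublished manuscript*

**Abstract**

Partial frontiers were introduced to obtain frontier estimators that resist outliers and still behave like the FDH and DEA estimators. We determine how far these two aims are compatible. A sample of $n$ firms, with $d$ inputs and outputs in total, is altered by an adversary who deletes up to $k$ observations and adds up to $k$ arbitrary ones. We work in a fixed window where the density is bounded away from zero and infinity and the frontier is smooth, strictly monotone and, for DEA, convex with positive curvature. Put $N=n^\beta$, with $\beta=(d-1)/d$ for FDH and $\beta=(d-1)/(d+1)$ for DEA.

We construct a trimmed hull that depends on one sufficiently large constant and does not use $k$. For fixed $d$ it is computed from linear programs of polynomial size. With probability $1-O(1/n)$ it removes nothing from a clean sample. Under contamination, among the units benchmarked in a compact part of the window's interior, all but a fraction of order $(k/N)\log^\beta(e+N/k)$ receive *exactly* their uncontaminated score. For $k\le N$, no estimator improves on this order. Exact recovery for all but a vanishing fraction of these units is therefore possible if and only if $k=o(N)$. In the FDH case, every estimator that uses only the conditional quantile curve of the evaluated unit already fails with $n^{1/d}$ outliers, which is far fewer when $d\ge3$.

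**Key words:** Efficiency; Frontier estimation; Adversarial outliers; Minimum-volume quantiles; Oracle property.

**JEL Classification:** C13, C14, D24.

## 1 Introduction and Basic Concepts

A firm turns inputs $x\in\mathbb R^p_+$ into outputs $y\in\mathbb R^q_+$, and we set $d=p+q$. The feasible pairs form a closed production set $\Psi$ with free disposability: a feasible pair remains feasible when inputs rise or outputs fall. The output efficiency score of a unit is

$$\lambda(x,y)=\sup\{\lambda\mid (x,\lambda y)\in\Psi\}.$$

The two standard estimators replace $\Psi$ by a hull of the sample $(X_i,Y_i)$, $i=1,\dots,n$. The Free Disposal Hull (FDH) of Deprins, Simar and Tulkens (1984) is the smallest free disposal set containing the data. Data Envelopment Analysis (DEA), which goes back to Farrell (1957), uses the smallest convex one. Their errors have orders $n^{-1/d}$ and $n^{-2/(d+1)}$, with limit laws obtained by Park, Simar and Weiner (2000) and Kneip, Simar and Wilson (2008). One wrong observation can move either estimator arbitrarily far.

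Partial frontiers address this weakness. Cazals, Florens and Simar (2002) introduced those of order $m$, and Aragon, Daouia and Thomas-Agnan (2005) those of order $\alpha$. Daouia and Simar (2007) extended the latter to several inputs and outputs. For a unit $(x,y)$, take the $n_x$ firms with $X_i\le x$, form $\mathcal Y_i=\min_j Y_i^j/y^j$, and order these values. The order-$\alpha$ score is

$$\widehat\lambda_{\alpha,n}(x,y)=\mathcal Y^x_{(\lceil\alpha n_x\rceil)},\tag{1.1}$$

and $\alpha=1$ gives the FDH score.

Daouia and Simar prove that (1.1) has bounded influence for fixed $\alpha<1$. They also prove that it has the FDH limit law when $n^{1+1/d}(1-\alpha)\to0$. The aim is a robust estimator of the full frontier that keeps the FDH asymptotics, but the two results concern different regimes. If $(1-\alpha)n_x<1$, as eventually happens in the second regime, then (1.1) *is* the FDH score and resists no outlier. If $(1-\alpha)n_x\ge1$, it almost surely differs from the FDH score on clean continuous data.

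This leaves a basic question. Can one return the scores that the uncontaminated sample would have given, without knowing where the outliers are or how many there are? If so, how many outliers can be tolerated?

We answer it for both FDH and DEA, under the local regularity conditions of Section 2. The critical number is $N=n^{(d-1)/d}$ for FDH and $N=n^{(d-1)/(d+1)}$ for DEA. This is the order of the number of efficient firms.

1. One trimmed hull, with a sufficiently large penalty constant, equals the usual estimator on clean data with high probability. With $k=o(N)$ adversarial outliers it returns the exact clean score for all but a vanishing fraction of the units benchmarked inside the window (Theorem 4.1).
2. For every $k\le N$, both its volume discrepancy from the clean hull and the fraction of altered scores have the best possible order, logarithmic factors included (Theorem 5.1).
3. In the FDH case, no rule based on the curve $\alpha\mapsto\widehat\lambda_{\alpha,n}(x,y)$ at the evaluated unit can recover the clean score under $n^{1/d}$ outliers, however it selects its tuning parameters from that curve (Theorem 5.2).

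Later work on partial frontiers studies their breakdown (Daouia and Gijbels, 2011), corrects their bias by extreme value methods (Daouia, Florens and Simar, 2010, 2012), or robustifies the order-$m$ construction (Daouia, Florens and Simar, 2021). Wilson (1993) and Simar (2003) propose diagnostics for outliers. General robust procedures, such as those of Baraud and Birgé (2018), control the order of the risk under contamination. Exact agreement with the clean estimator is a stronger requirement, because it also preserves the distribution theory. Our closest conceptual precedent is the adaptive trimming of Gervini and Yohai (2002), which combines robustness with full efficiency in linear regression. We know of no earlier result of this kind for envelopment estimators.

Several ingredients are borrowed. Minimum-volume quantiles are studied by Einmahl and Mason (1992), and the related excess mass criterion by Hartigan (1987) and Polonik (1995); see Brunel (2018) for convex sets. Deleting points to minimize the area of a planar hull is treated by Eppstein et al. (1992), Atanassov et al. (2009) and Sridhar and Svenning (2024). Our penalty has the form used in sparse estimation by Birgé and Massart (2001) and Abramovich et al. (2006). The covering argument is in the spirit of Bárány and Larman (1988).

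Section 2 states the model and Section 3 defines the estimator. Section 4 proves the recovery theorem, Section 5 proves the two lower bounds, and Section 6 concludes. Two lemmas are proved in the Appendix.

## 2 Probabilistic Formulation

We identify $(x,y)$ with $z=(-x,y)\in\mathbb R^d$, so that better firms have larger coordinates. We replace $\Psi$ by $\Psi-\mathbb R^d_+$, which only adds points with a negative output. Then $\Psi$ is a lower set for the coordinatewise order. For a finite collection $T$ of points, let

$$H(T)=T-\mathbb R^d_+\quad\text{(FDH)},\qquad H(T)=\operatorname{conv}(T)-\mathbb R^d_+\quad\text{(DEA)}.$$

Let $\lambda_T(x,y)$ be the score computed from $H(T)$, with $\sup\emptyset=0$. Repeated points are counted with multiplicity.

The clean sample $S=(Z_1,\dots,Z_n)$ is i.i.d. from a law $P$ with $P(\Psi)=1$. Fix a *window* $W$: a compact box of strictly positive inputs and outputs whose interior meets the frontier $\partial\Psi$. The following conditions are assumed throughout, for some bounded open neighbourhood $\mathcal O$ of $W$.

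**A1.** $P$ has a bounded density, which is bounded away from zero on $\Psi\cap\mathcal O$.

**A2.** $\partial\Psi\cap\mathcal O$ is a $C^1$ hypersurface whose outward normal has strictly positive $z$-coordinates.

**A3 (DEA only).** $\Psi$ is convex, and $\partial\Psi\cap\mathcal O$ is $C^2$ with positive Gaussian curvature.

To treat both estimators together, put $\gamma=1$ for FDH and $\gamma=2$ for DEA, and define

$$\kappa=d-1+\gamma,\qquad \beta=\frac{d-1}{\kappa},\qquad N=n^\beta.$$

The clean estimator has error of order $n^{-\gamma/\kappa}=N/n$. By the identity of Efron (1965), the expected number of efficient firms is about $n$ times the probability missed by the hull. This gives $N$ its interpretation.

The *ray* of a unit is $\{(x,\lambda y)\mid\lambda\ge0\}$. We evaluate the units of a fixed compact set $\mathcal U$ with nonempty interior, all of whose rays meet $\partial\Psi$ in the interior of $W$. By A2 these rays cross the frontier transversally. The crossing point $z^\partial(x,y)$ therefore depends continuously on the unit.

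**Definition 2.1.** *A $k$-contamination of $S$ is an unordered collection $\mathcal D$ obtained by deleting at most $k$ points of $S$ and adding at most $k$ arbitrary points. Both operations may depend on $S$.*

Only $\mathcal D$ is observed. Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on $\Psi,P,W,\mathcal U$ and $d$, but not on $n$, $k$ or the tuning constant $L$.

## 3 Minimum-Volume Quantile Frontiers

Formula (1.1) trims separately at each unit. We trim once for the whole sample. Let $V(T)=\operatorname{vol}(H(T)\cap W)$ and

$$\pi_n(j)=\frac jn\log\Big(e+\frac{n^\beta}{j}\Big),\qquad \pi_n(0)=0.$$

The function $\pi_n$ is increasing and concave on $[0,\infty)$, hence subadditive. Let $n'=|\mathcal D|$, and consider the criterion

$$V(T)+L\,\pi_{n'}(|\mathcal D\setminus T|),\qquad T\subseteq\mathcal D.\tag{3.1}$$

A minimizer retains some proportion $\widehat\alpha$ of the firms, and its hull has the smallest volume in $W$ among all such choices. It is thus a quantile frontier of data-driven order. We also allow approximate minimizers.

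**Definition 3.1.** *A trimmed sample is any $\widehat T\subseteq\mathcal D$ such that*

$$V(\widehat T)+L\pi_{n'}(|\mathcal D\setminus\widehat T|)\le\min_{T\subseteq\mathcal D}\big\{V(T)+(d+1)L\pi_{n'}(|\mathcal D\setminus T|)\big\}.\tag{3.2}$$

*The trimmed hull is $H(\widehat T)$ and the trimmed score is $\lambda_{\widehat T}$.*

The trimmed hull is free disposal by construction, and convex in the DEA case.

**Proposition 3.1.** *For fixed $d$, a trimmed sample can be found by solving $n'+1$ linear programs of size polynomial in $n'$. For FDH the procedure minimizes (3.1) exactly.*

**Proof:** Let $\omega=1$ for FDH and $\omega=d+1$ for DEA. By Carathéodory's theorem, $H(T)$ is the union of the polyhedra $H(I)$ with $I\subseteq T$ and $|I|\le\omega$. The facet hyperplanes of all such polyhedra with $I\subseteq\mathcal D$ cut $W$ into polynomially many open pieces $A$. Each piece lies inside or outside each $H(I)$.

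For $j=0,\dots,n'$, minimize $\sum_A\operatorname{vol}(A)\,c_A$ subject to

$$c_A\ge0,\qquad 0\le r_i\le1,\qquad \sum_i r_i\le j,\qquad c_A+\sum_{i\in I}r_i\ge1\ \text{ if } |I|\le\omega,\ A\subseteq H(I).$$

Taking indicator variables shows that the optimal value is at most $V(T)$ whenever $|\mathcal D\setminus T|=j$.

We apply a standard threshold rounding. Let $T_\theta=\{i\mid r_i\le\theta\}$ with $\theta$ uniform on $(0,1/\omega)$. Then $E|\mathcal D\setminus T_\theta|\le\omega j$. If $A\subseteq H(T_\theta)$, then $c_A\ge1-\omega\theta$, and this event has probability at most $c_A$. By concavity of $\pi_{n'}$, the expected value of (3.1) at $T_\theta$ is at most $V(T)+\omega L\pi_{n'}(j)$.

For each $j$ the set $T_\theta$ takes at most $n'+1$ values. The best of all these candidates satisfies (3.2), with $\omega$ in place of $d+1$. $\square$

## 4 Recovery of the Uncontaminated Scores

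Write $\pi=\pi_n$ and

$$\Delta=\frac kN\Big\{L\log\Big(e+\frac Nk\Big)\Big\}^{\beta},$$

with $\Delta=0$ if $k=0$.

**Theorem 4.1.** *Assume A1–A2, and A3 for DEA. There are constants $L_0,C$ and an event of probability at least $1-C/n$, depending only on $S$, on which the following statements hold simultaneously for all $L\ge L_0$, all $0\le k\le n/2$, all $k$-contaminations and all trimmed samples.*

*(i) At most $Ck$ observations are trimmed. In particular, $\widehat T=S$ if $k=0$.*

*(ii) The hulls satisfy*

$$\operatorname{vol}\big(W\cap(H(\widehat T)\,\triangle\,H(S))\big)\le CL\,\frac kn\log\Big(e+\frac Nk\Big).$$

*(iii) The set $\mathcal E=\{(x,y)\in\mathcal U\mid\lambda_{\widehat T}(x,y)\ne\lambda_S(x,y)\}$ satisfies*

$$\operatorname{vol}(\mathcal E)\le C\Delta,\qquad \frac1n\#\{i\mid Z_i\in\mathcal E\}\le C\Delta.$$

No separation between outliers and clean points is assumed, and outliers may mask one another. The proof shows that adding or deleting $k$ points changes a hull only near $O(k)$ disjoint cells, and then bounds the total size of these cells.

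**Coordinates.** Write $z=u+s\mathbf 1/\sqrt d$ with $u\perp\mathbf 1$, and regard $u$ as a point of $\mathbb R^{d-1}$. A closed lower set other than $\emptyset$ and $\mathbb R^d$ is the subgraph of a $\sqrt d$-Lipschitz function of $u$. Let $\varphi$ and $\varphi_T$ describe $\Psi$ and $H(T)$, and put $e_T=\varphi_T-\varphi$. The *height* of $z$ is $t=s-\varphi(u)$, and we write $z=[u,t]$. These coordinates preserve volume.

A *region* is an orthant $z+\mathbb R^d_+$ in the FDH case. In the DEA case it is a half-space $\{z\mid\xi\cdot z\ge\xi_0\}$ with $\xi\in\mathbb R^d_+\setminus\{0\}$. Every region has the form $\{t\ge\psi(u)\}$. A region misses $H(T)$ if and only if it misses $T$, and every point outside $H(T)$ lies in a region that misses $T$.

Fix a compact $K\subset\mathbb R^{d-1}$ over which the frontier lies in $\mathcal O$, and let $K_\delta$ be its closed $\delta$-neighbourhood. Choose $\eta>0$ so small that the layer

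$$\mathcal L=\{[u,t]\mid u\in K_{6\eta},\ |t|\le\eta\}$$

lies in $\mathcal O$. For $v\in K_{3\eta}$, define a region $R(v,\tau)$ as follows. For FDH it is the orthant with vertex $[v,\tau]$. For DEA it is the upper half-space whose boundary passes through $[v,\tau]$, parallel to the tangent plane of the frontier at $[v,0]$. This region misses $\Psi$ if $\tau>0$. There are constants $0<a\le1\le b$ such that its function $\psi$ satisfies

$$\tau+a|u-v|^\gamma\le\psi(u)\le\tau+b|u-v|^\gamma\qquad\text{for }|u-v|\le2\eta.\tag{4.1}$$

For FDH, this holds because the normal has inner product at least $c|z|$ with every $z\in\mathbb R^d_+$. For DEA it is Taylor's formula, with $a,b$ chosen so that the eigenvalues of $-\nabla^2\varphi$ lie in $[2a,2b]$ on $K_{6\eta}$.

Finally, define the cells and boxes

$$\begin{aligned}Q(v,r)&=\{[u,t]\mid |u-v|<r,\ -r^\gamma<t\le0\},\\ Q^+(v,r)&=\{[u,t]\mid |u-v|<r,\ 0<t\le r^\gamma\},\\ B(v,r)&=\{[u,t]\mid |u-v|\le r,\ |t|\le r^\gamma\}.\end{aligned}$$

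Each has volume proportional to $r^\kappa$. Given $T'\subseteq T$, call $(v,r)$ a *hole* if $Q(v,r)$ contains no point of $T'$, and a *bump* if $Q^+(v,r)\subseteq H(T)$.

**Lemma 4.1.** *For every sufficiently small $\varepsilon>0$ the following holds. Let $T'\subseteq T$ be finite, with $T'\subset\Psi$, and suppose that $e_{T'}\ge-\varepsilon$ and $e_T\le\varepsilon$ on $K_{5\eta}$. Then there are at most $|T\setminus T'|$ pairs $(v_i,r_i)$, each a hole or a bump, such that:*

- *the balls $\{|u-v_i|<r_i\}$ are disjoint and the corresponding cells lie in $\mathcal L$;*
- *every $[u,t]\in H(T)\setminus H(T')$ with $u\in K_\eta$ lies in some $B(v_i,Cr_i)$.*

**Lemma 4.2.** *With probability at least $1-C/n$, the following holds for all $j\ge1$. If at most $j$ disjoint cells $Q(v_i,r_i)\subset\mathcal L$ together contain at most $j$ points of $S$, then $\sum_i r_i^\kappa\le C\pi(j)$.*

Both lemmas are proved in the Appendix. We also need a simple fact. For each compact $F\subset\mathcal O\cap\operatorname{int}\Psi$ there is $c_0>0$ such that, with probability at least $1-C/n$,

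$$F\subseteq H(T')\quad\text{for all }T'\subseteq S\text{ with }|S\setminus T'|\le c_0n.\tag{4.2}$$

To see this, cover $F$ by finitely many open sets $\{z<z_l\}$ with $z_l\in\mathcal O\cap\operatorname{int}\Psi$. Each orthant $z_l+\mathbb R^d_+$ has positive probability. For small $c_0$, it therefore contains more than $c_0n$ sample points except with exponentially small probability.

**Lemma 4.3.** *There is $L_1$ such that, with probability at least $1-C/n$,*

$$V(S)-V(T')\le L_1\pi(|S\setminus T'|)\qquad\text{for all }T'\subseteq S.$$

**Proof:** Let $K$ be the projection of $\partial\Psi\cap W$ on the $u$-coordinate, and let $\varepsilon\le\eta$ be as in Lemma 4.1. Apply (4.2) to

$$F=\{[u,t]\in W\cap\Psi\mid u\notin\operatorname{int}K_\eta\}\cup\{[u,-\varepsilon]\mid u\in K_{5\eta}\}.$$

Put $j=|S\setminus T'|$. If $j>c_0n$, then $V(S)\le\operatorname{vol}(W)\le C\pi(j)$.

Otherwise $e_{T'}\ge-\varepsilon$ on $K_{5\eta}$, and $W\cap H(S)\setminus H(T')$ projects into $K_\eta$. Apply Lemma 4.1 with $T=S$. There are no bumps, since $H(S)\subseteq\Psi$. The holes number at most $j$ and contain at most $j$ points of $S$. Lemma 4.2 gives $V(S)-V(T')\le C\sum r_i^\kappa\le C\pi(j)$. $\square$

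**Proof of Theorem 4.1:** We work on the intersection of finitely many events of probability at least $1-C/n$, the first being that of Lemma 4.3. Take $L_0=\max(1,6L_1)$.

*Step 1: parts (i) and (ii).* Let $S_0$ be the clean points present in $\mathcal D$. Put $T'=\widehat T\cap S_0$ and $\widehat\jmath=|\mathcal D\setminus\widehat T|$, so that $|S\setminus T'|\le k+\widehat\jmath$.

Since $n/2\le n'\le3n/2$, we have $\pi/3\le\pi_{n'}\le3\pi$. Taking $T=S_0$ in (3.2), and then using Lemma 4.3, gives

$$\begin{aligned}V(\widehat T)+\tfrac13L\pi(\widehat\jmath)&\le V(S)+3(d+1)L\pi(k)\\&\le V(T')+L_1\{\pi(k)+\pi(\widehat\jmath)\}+3(d+1)L\pi(k).\end{aligned}$$

Hence

$$V(\widehat T)-V(T')+\tfrac16L\pi(\widehat\jmath)\le(3d+4)L\pi(k).\tag{4.3}$$

Both terms $V(\widehat T)-V(T')$ and $\pi(\widehat\jmath)$ are nonnegative. If $k=0$, then $\widehat\jmath=0$ and all the claims follow. If $k\ge1$, the inequality $\pi(Mk)\ge M\pi(k)/(1+\log M)$, valid for $M\ge1$, gives $\widehat\jmath\le Ck$. This is (i).

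Both $H(\widehat T)$ and $H(S)$ contain $H(T')$. Their symmetric difference in $W$ has volume at most $\{V(\widehat T)-V(T')\}+\{V(S)-V(T')\}$. By (4.3) and Lemma 4.3 this is at most $CL\pi(k)$, which is (ii).

*Step 2: locating the altered scores.* Now let $K$ be the projection of $z^\partial(\mathcal U)$, and choose $\eta$ so that $\mathcal L\subset W$. By transversality there is $\zeta>0$ with the following property. For each unit in $\mathcal U$, the part of its ray with $|\lambda-\lambda(x,y)|\le\zeta$ projects into $K_\eta$, and the height increases along it at a rate bounded below. Choose $\varepsilon\le\eta$ small enough for Lemma 4.1, and smaller than the absolute heights at the ends of all these segments. Include the event of Lemma 4.2 for this layer, and the event (4.2) for $F=\{[u,-\varepsilon]\mid u\in K_{5\eta}\}$.

Note that

$$\Delta=k^{1-\beta}\{L\pi(k)\}^\beta.\tag{4.4}$$

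Thus (iii) is trivial unless $L\pi(k)$ is below a small constant, which we now assume. Then $k+\widehat\jmath\le c_0n$, so $e_{T'}\ge-\varepsilon$ on $K_{5\eta}$. Also $e_{\widehat T}\le\varepsilon$ on $K_{5\eta}$. Otherwise the Lipschitz property would give $W\cap H(\widehat T)\setminus\Psi$ a volume bounded below by a constant, contradicting (4.3).

Apply Lemma 4.1 to $T'\subseteq S$ and to $T'\subseteq\widehat T$. Together the two applications give at most $Ck$ pairs $(v_i,r_i)$. In each application the holes number at most $k+\widehat\jmath$ and contain at most $k+\widehat\jmath$ points of $S$, so Lemma 4.2 applies to them. The bumps are disjoint subsets of $W\cap H(\widehat T)\setminus H(T')$, so (4.3) applies to them. Therefore $\sum r_i^\kappa\le CL\pi(k)$. Hölder's inequality and (4.4) give

$$\sum_i r_i^{d-1}\le(Ck)^{1-\beta}\Big(\sum_i r_i^\kappa\Big)^\beta\le C\Delta.\tag{4.5}$$

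By the choice of $\varepsilon$, the three scores $\lambda_{T'},\lambda_S,\lambda_{\widehat T}$ of a unit in $\mathcal U$ lie within $\zeta$ of $\lambda(x,y)$. If the unit is in $\mathcal E$, one of the last two exceeds the first. Its ray segment then contains a point $z$ of some $B(v_i,Cr_i)$. Transversality gives $|z-z^\partial|\le Cr_i^\gamma\le Cr_i$. Hence the projection $u^\partial$ of $z^\partial$ lies within $Cr_i$ of $v_i$.

*Step 3: counting.* The units of $\mathcal U$ whose $u^\partial$ lies in a given ball of radius $r$ have volume at most $Cr^{d-1}$, because both $x$ and $y/|y|$ are confined to balls of radius $Cr$. With (4.5), this gives $\operatorname{vol}(\mathcal E)\le C\Delta$.

Partition $\mathbb R^{d-1}$ into cubes of side $n^{-1/\kappa}$. At most $CN$ of them meet $K$. For each cube, the probability that $Z_i\in\mathcal U$ has its $u^\partial$ there is at most $C/N$. By Chernoff's bound, with probability at least $1-C/n$ every cube receives at most $Cn/N$ sample points. The balls of Step 2 meet at most $C\sum_i(1+Nr_i^{d-1})\le CN\Delta$ cubes, since $k\le N\Delta$. This proves the second bound in (iii). $\square$

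**Corollary 4.1.** *Suppose that $L\ge L_0$ is fixed and $k=o(N)$, or that $L\to\infty$ and $k\le N/L$. Then, for every contamination scheme,*

$$\int_{\mathcal U}\operatorname{Prob}\big(\lambda_{\widehat T}(x,y)\ne\lambda_S(x,y)\big)\,dx\,dy\longrightarrow0.$$

**Proof:** The integral is at most $C(\Delta+1/n)$. In the first case $\Delta\to0$ directly. In the second, $\Delta\le L^{\beta-1}\log^\beta(e+L)\to0$. $\square$

Consequently, the total variation distance between the laws of the trimmed and clean scores tends to zero in measure on $\mathcal U$. In this sense the known limit laws of FDH and DEA carry over unchanged, with the same constants. On clean data they carry over at every unit. The constant $L_0$ depends on the model, but a choice such as $L=\log\log n$ requires no knowledge of it and still tolerates $N/\log\log n$ outliers.

The estimator does not refer to an orientation. The proof uses only the transversality of the rays and free disposability, so it applies equally to input scores.

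## 5 The Limits of Robustness

We first show that Theorem 4.1, with $L$ fixed, has the best possible order. In the next theorem an estimator is any function of $\mathcal D$, possibly randomized. It may also use $P$, $n$ and $k$.

**Theorem 5.1.** *Assume A1–A2, and A3 for DEA. For all large $n$ and every $1\le k\le N$, there is a contamination scheme that deletes nothing, adds at most $k$ points, and satisfies*

$$E\operatorname{vol}\big(W\cap(\widetilde\Psi\,\triangle\,H(S))\big)\ge c\,\frac kn\log\Big(e+\frac Nk\Big),$$

$$E\operatorname{vol}\big\{(x,y)\in\mathcal U\mid\widetilde\lambda(x,y)\ne\lambda_S(x,y)\big\}\ge c\,\frac kN\log^\beta\Big(e+\frac Nk\Big)$$

*for all estimators $\widetilde\Psi$ and $\widetilde\lambda$.*

**Proof:** We construct two clean samples that explain the same data and have different hulls.

*Step 1: caps.* Take a unit in the interior of $\mathcal U$. Choose a ball $K$ and a layer $\mathcal L\subset W$ close to its frontier point. We may arrange that every ray meeting $\mathcal L$ crosses it transversally and has a segment of length at least $c$ in $\mathcal U$. Put

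$$\Lambda=\log(e+N/k),\qquad r^\kappa=c_1\Lambda/n,\qquad h=r^\gamma.$$

Choose at least $cr^{-(d-1)}$ points $v_i\in K$ at mutual distances greater than $2a^{-1/\gamma}r$, and define the caps $\Gamma_i=R(v_i,-h)\cap\Psi$. Each cap is connected, so (4.1) gives

$$Q\big(v_i,(1+b)^{-1/\gamma}r\big)\subseteq\Gamma_i\subseteq\{|u-v_i|\le a^{-1/\gamma}r,\ -h\le t\le0\}.$$

The caps are therefore disjoint. For a small enough constant $c_1$, the numbers $\mu_i=nP(\Gamma_i)$ lie in $[c\Lambda,\Lambda/2]$.

Call a cap *active* if it contains exactly $d+1$ sample points. This has probability $(1+o(1))\mu_i^{d+1}e^{-\mu_i}/(d+1)!$. Two caps are both active with probability $1+o(1)$ times the product of their probabilities. Both estimates are uniform, since $\mu_i\le\log n$. The number $A$ of active caps thus satisfies

$$EA\ge cN(e+N/k)^{-1/2}\ge ck,\qquad EA^2\le EA+2(EA)^2.$$

The Paley–Zygmund inequality gives $E\min(A,k)\ge ck$.

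*Step 2: the contamination.* In each of the first $\min(A,k)$ active caps, replace the point $w$ of smallest index by an independent draw $w'$ from $P(\cdot\mid\Gamma_i)$. Call the result $S'$. Conditionally on the assignment of indices to caps, this resamples some independent coordinates from their own laws. Hence $(S,S')$ is exchangeable.

Let $\mathcal D$ consist of $S$ and the new draws. It is a symmetric function of $(S,S')$. Both losses in the theorem satisfy the triangle inequality. The expected loss of any estimator is therefore at least half the expected distance between $H(S)$ and $H(S')$ in that loss.

*Step 3: the hulls differ.* Condition on the assignment and consider a selected cap, with centre $v$. Let $\psi$ describe $R(v,-h)$ and put $\sigma=(t-\psi(u))/h$. Fix $\rho>0$ with $b\rho^\gamma\le0.1$. All points with $|u-v|\le\rho r$ and $0\le\sigma\le0.9$ belong to the cap. For a small fixed $\delta>0$, the following three conditions hold together with conditional probability at least $c$:

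- $w$ has $0.8\le\sigma\le0.9$ and projects within $\delta r$ of $v$;
- $w'$ and the other $d$ points have $0\le\sigma\le0.4$;
- those $d$ points project within $\delta r$ of the $d$ respective vertices of a regular simplex with centre $v$ and circumradius $\rho r/2$.

Indeed, each point is required to fall in a subset of the cap of volume at least $cr^\kappa$.

On this event $S'$ misses the region $\{\sigma\ge1/2\}$, and so does $H(S')$. The function $g=(e_S-\psi)/h$ is at least $0.8$ at the projection $u_w$ of $w$. For FDH, $g$ is Lipschitz with constant $2\sqrt d/r$. For DEA, $g$ is concave and is nonnegative on a simplex containing a ball of radius $cr$ about $u_w$. In both cases $g\ge0.7$ on a smaller ball of radius $cr$ about $u_w$. Thus $H(S)\setminus H(S')$ has volume at least $cr^\kappa$ in this cap.

Let $G$ be the part of $H(S)\setminus H(S')$ inside the caps. Then $E\operatorname{vol}(G)\ge ckr^\kappa\ge c\pi(k)$, which proves the first bound.

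Every unit whose ray meets $G$ has different scores under $S$ and $S'$. A ray meets $G$ in a set of length at most $Ch$, since heights in $G$ lie in $[-h,0]$. Polar coordinates in $y$ show that these units occupy a volume of at least $c\operatorname{vol}(G)/h$ in $\mathcal U$. Its expectation is at least $ckr^{d-1}\ge c(k/N)\Lambda^\beta$. $\square$

An adversary allowed more than $N$ points can use only $\lfloor N\rfloor$ of them. Theorem 5.1 and Corollary 4.1 therefore give the exact threshold: *the clean scores can be recovered for all but a vanishing fraction of $\mathcal U$ if and only if $k=o(N)$.*

We next consider the methods built on (1.1). Call an estimator *ray-based* if its value at $(x,y)$ depends on the data only through the order statistics $\mathcal Y^x_{(1)},\dots,\mathcal Y^x_{(n_x)}$ at that unit. This class contains the order-$\alpha$ and order-$m$ scores and their extreme value corrections, with any tuning parameters that are deterministic or computed from these statistics.

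**Theorem 5.2.** *Consider FDH under A1–A2. For all large $n$ there is a contamination scheme, replacing at most $n^{1/d}$ observations by uniform points of $W$, such that*

$$\operatorname{Prob}\big(|\widetilde\lambda(x,y)-\lambda_S(x,y)|\ge c\,n^{-1/d}\big)\ge c$$

*for every ray-based estimator $\widetilde\lambda$ and every $(x,y)\in\mathcal U$.*

**Proof:** Replace each observation independently, with probability $\epsilon=n^{1/d-1}/2$, by a uniform point of $W$. If more than $n^{1/d}$ observations are selected, leave the sample unchanged instead. This exception has probability $o(1)$ and can be ignored.

Fix a unit, and write $\lambda=\lambda(x,y)$ and $\delta=n^{-1/d}$. Give the value $\mathcal Y=0$ to observations that do not satisfy $X\le x$. For $\tau>0$, the event $\{\mathcal Y\ge\tau\}$ is the orthant with vertex $z_\tau=(-x,\tau y)$.

Let $\tau$ be slightly below $\lambda$. By transversality and (4.1), the part of this orthant in $\Psi$ lies between two cubes with vertex $z_\tau$ and sides of order $\lambda-\tau$. The density $f_1(\tau)$ of $\mathcal Y$ under $P$ is the sum over $j$ of $y^j$ times the integral of the density of $P$ over the face $\{Y^j=\tau y^j\}$. Hence $f_1(\tau)\asymp(\lambda-\tau)^{d-1}$ almost everywhere. Under the uniform law on $W$, the density of $\mathcal Y$ satisfies $f_2(\tau)\asymp1$, since $z_\tau$ stays in a compact subset of the interior of $W$. These bounds are uniform on $\mathcal U$.

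Let $\mathcal A$ be the event that exactly one observed value lies in $(\lambda-3\delta,\lambda]$, and that this value lies in $(\lambda-2\delta,\lambda-\delta]$. The expected counts in both intervals are of order one, so $\operatorname{Prob}(\mathcal A)\ge c$. Given all the observed values, on $\mathcal A$ this observation is clean with probability

$$\frac{(1-\epsilon)f_1}{(1-\epsilon)f_1+\epsilon f_2}\in[c,1-c],$$

because $f_1\asymp\delta^{d-1}\asymp\epsilon$ on the smaller interval.

Except with probability $O(\epsilon)$, no replaced original has a value above $\lambda-3\delta$. Then $\lambda_S(x,y)>\lambda-2\delta$ if the observation is clean, and $\lambda_S(x,y)\le\lambda-3\delta$ if it is not. Any function of the observed values errs by at least $\delta/2$ in one of these two cases. The probability of such an error is at least $c\operatorname{Prob}(\mathcal A)-o(1)$. $\square$

The discrepancy in Theorem 5.2 is as large as the FDH sampling error itself. For $d=2$, the number $n^{1/d}$ equals $N$. For $d\ge3$ it is smaller by a power of $n$, and under the same contamination the trimmed hull alters only a fraction $O(n^{2/d-1}\log n)$ of the scores. In the multivariate setting, reaching the optimal tolerance thus requires information from other rays.

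## 6 Conclusions

Under local regularity conditions, an envelopment estimator can be made robust while leaving almost all of its scores unchanged. The number of outliers that can be absorbed in this way is exactly $o(N)$, where $N$ is the order of the number of efficient firms. The same statement holds for FDH and DEA, and one penalized minimum-volume quantile frontier attains the optimal order at every contamination level up to $N$.

The results have limits. The dimension is fixed, and the degree of the polynomial in Proposition 3.1 grows with it. The guarantees under contamination concern a window where the frontier is regular and the density is positive. They protect most units, but not a particular unit on which the adversary concentrates. Theorem 5.1 concerns the reproduction of the clean estimator and is not a lower bound for estimating $\Psi$ itself. Finally, the optimal orders require a fixed $L\ge L_0$, and we have not given a data-driven choice of this constant.

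## Appendix: Proofs

**Proof of Lemma 4.1:** Throughout, $\varepsilon$ is small relative to $a$, $b$ and $\eta$.

*Step 1: uncovered points produce holes.* Let $[u,t]\notin H(T')$, with $u\in K_{2\eta}$ and $t\le0$. We claim that this point lies in a region $R(v,-h)$ missing $T'$, where $|u-v|\le\eta$ and

$$-t+a|u-v|^\gamma\le h\le\varepsilon.\tag{A.1}$$

For FDH, take $v=u$ and $h=-t$.

For DEA, take any region containing the point and missing $T'$. Its function $\psi$ satisfies $\psi(u)\le t\le0$, and $\psi>e_{T'}\ge-\varepsilon$ on the closed ball of radius $\eta$ about $u$. Let $v$ minimize $\psi$ on this ball. Strong convexity gives $\psi(u)\ge\psi(v)+a|u-v|^2$, so $a|u-v|^2\le\varepsilon$. Thus $v$ is interior to the ball and $\nabla\psi(v)=0$. The region is $R(v,-h)$ with $h=-\psi(v)$, and (A.1) follows.

In both cases, if $h>0$, then (4.1) shows that

$$\big(v,\{h/(1+b)\}^{1/\gamma}\big)\ \text{is a hole.}\tag{A.2}$$

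*Step 2: attaching a point of $T\setminus T'$.* Let $z=[u,t]\in H(T)\setminus H(T')$ with $u\in K_\eta$. If $t\le0$, let $R=R(v,-h)$ be the region of Step 1. If $t>0$, let $R=R(u,t)$, which misses $\Psi$, and set $v=u$ and $h=0$.

In both cases $R$ misses $T'$ and meets $H(T)$. It therefore contains a point $w=[u_w,t_w]$ of $T\setminus T'$. The segment from $z$ to $w$ lies in $R\cap H(T)$: for DEA by convexity, and for FDH because $z\le w$.

By (4.1), any point $[u',t']$ of this segment with $|u'-v|\le2\eta$ satisfies

$$a|u'-v|^\gamma\le t'+h\le2\varepsilon.$$

By continuity the segment never leaves that ball, so this inequality applies to $w$. If $t>0$, (4.1) also gives $t_w\ge t$. With $M=\max(h,t_w)\in[0,\varepsilon]$, we obtain

$$|t|\le M,\qquad |u-v|+|u_w-v|\le CM^{1/\gamma}.\tag{A.3}$$

*Step 3: a nearby hole or bump.* We find a hole or bump $(v_*,r)$ such that

$$z\in B(v_*,Cr),\qquad|u_w-v_*|\le Cr.\tag{A.4}$$

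If $M=0$, then $z=w=[u,0]$. Since this point is outside the closed set $H(T')$, the pair $(u,r)$ is a hole for small $r$. If $M=h>0$, use (A.2) and (A.3).

It remains to consider $M=t_w>0$, in which case $e_T(u_w)\ge M$. For FDH, $e_T$ is $2\sqrt d$-Lipschitz, so $(u_w,M/(4\sqrt d))$ is a bump and (A.4) holds.

For DEA, consider the closed ball of radius $\sqrt M$ about $u_w$, which lies in $K_{2\eta}$. Suppose first that $[u_1,-M]\notin H(T')$ for some $u_1$ in this ball. Step 1 gives $v_1$ and $h_1\ge M+a|u_1-v_1|^2$. The corresponding hole (A.2) satisfies (A.4).

Otherwise $e_T\ge e_{T'}\ge-M$ on the ball. Let $g$ be $\varphi_T$ minus the affine function tangent to $\varphi$ at $u_w$. Then $g$ is concave, and on the ball

$$e_T(u')-b|u'-u_w|^2\le g(u')\le e_T(u').$$

Hence $g(u_w)\ge M$, and $g\ge-(1+b)M$ on the ball. Concavity gives $e_T\ge g\ge M/2$ within distance $r=\sqrt M/(4+2b)$ of $u_w$. So $(u_w,r)$ is a bump satisfying (A.4).

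In all cases $v_*\in K_{3\eta}$ and $r\le C\varepsilon^{1/\gamma}$, so the cells lie in $\mathcal L$.

*Step 4: selection.* For each $w\in T\setminus T'$ attached to some $z$, consider all the pairs found for it in Step 3. Choose one, $(v_w,r_w)$, whose radius is at least half the supremum of their radii. By (A.4), every $z$ attached to $w$ lies in $B(v_w,Cr_w)$, after enlarging $C$.

Examine these finitely many pairs in order of decreasing radius. Keep a pair if its ball is disjoint from the balls already kept. A discarded ball meets a kept ball of at least the same radius, so its box lies in the kept box with $C$ replaced by $C+2$. The kept pairs have all the required properties. $\square$

**Proof of Lemma 4.2:** Put $r_0=n^{-1/\kappa}$. Cells of radius less than $2r_0$ contribute at most $2^\kappa j/n\le2^\kappa\pi(j)$ to the sum.

For $l\ge0$, let $\mathcal Q_l$ consist of the cells in $\mathcal L$ with radius $\rho_l=2^lr_0$ and centre in the lattice $(\rho_l/\sqrt d)\mathbb Z^{d-1}$. A cell in $\mathcal L$ of radius $r\ge2r_0$ contains a member of $\mathcal Q_l$ with $r/4<\rho_l\le r/2$. It therefore suffices to treat these lattice cells.

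Write $\mu(Q)=nP(Q)$. We have $|\mathcal Q_l|\le CN$. By A1, $\mu(Q)\ge cn\rho_l^\kappa=c2^{l\kappa}$ for $Q\in\mathcal Q_l$. Consequently

$$\sum_{l\ge0}\sum_{Q\in\mathcal Q_l}e^{-\mu(Q)/4}\le C_1N.$$

Fix disjoint lattice cells with $\sum_i\mu(Q_i)=\mu\ge\xi$. The number $J$ of sample points in their union is binomial, and

$$\operatorname{Prob}(J\le j)\le2^jE\,2^{-J}\le2^je^{-\mu/2}\le2^je^{-\xi/4}\prod_ie^{-\mu(Q_i)/4}.$$

Sum this over all families of at most $j$ cells. The probability that some such family has $\mu\ge\xi$ and $J\le j$ is at most

$$2^je^{-\xi/4}\sum_{i=0}^j\frac{(C_1N)^i}{i!}\le e^{-\xi/4}\Big\{2e\Big(1+\frac{C_1N}{j}\Big)\Big\}^j.$$

Take $\xi=C_2\,j\log(e+N/j)=C_2n\pi(j)$ with $C_2$ large. The bound is then at most

$$\exp\{-6j\log(e+N/j)\}\le e^{-3j}N^{-3},$$

because $j\log(e+N/j)\ge\max(j,\log N)$. Since $\beta\ge1/3$, the sum over $j\ge1$ is at most $C/n$. Outside this event, every family considered satisfies $cn\sum_i r_i^\kappa\le\mu<C_2n\pi(j)$. $\square$
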